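# Counting the turns of a funnel-controlled reentry vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cascaded funnel controller for reentry vehicles of Guo, Gu, Han, Guo and Berger, an unbounded heading command acts through a sine. We ask how many full turns the vehicle makes as a result. Let the position and heading funnels have constant widths $\rho_0,\rho_1$, and let a window of headings of half-width $\delta$ overcome the drift caused by the reference and the disturbance. For fixed initial errors and $\delta\to0$, the net number of turns is at most $(C+o(1))\,\delta^{-3/2}\sqrt{\ln(1/\delta)}$, with an explicit constant $C$ proportional to $\sqrt{\rho_0\rho_1}$. Under constant maximal drift this bound is attained, and the turns are never undone, if the vehicle starts close enough to the downwind boundary and is not heading away from it. The method also yields one static, model-free funnel controller for all pure-feedback systems with scalar states whose continuous nonlinearities are unbounded above and below in the next state, uniformly on compact sets of the other arguments. All results assume an unconstrained input and initial errors inside the funnels.

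## I. INTRODUCTION

Funnel control [2], [3] and prescribed performance control [4] keep a tracking error within given bounds without using a plant model. For systems of higher order they are applied in cascade. Each state receives a command from the preceding stage and follows it up to an error confined to an inner funnel. The usual analysis treats this error as a bounded disturbance, so every value in a whole band around the command must push the output in the right direction.

Such a band exists under the monotonicity assumption of [4]. Later low-complexity designs admit unknown control directions [5], $p$-normal forms [6], multivariable pure-feedback systems [7] and sign-switching coefficients [8]. To our knowledge, none covers a state that enters the preceding equation as $y\sin y$. Oscillating nonlinearities in the actual input are allowed in [9], provided the favourable values fill entire ranges $v^*s\le|u|\le s$ with fixed $v^*<1$. Limited control authority has been handled by feasibility conditions [10] and by adapting the funnel [11].

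In the reentry vehicle (RV) studied by Guo et al. [1], the favourable values are sparse. The heading acts on the position through a sine, and the useful headings form a periodic sequence of windows. The feasibility condition of [1] forces the inner funnel to fit into one window. Meanwhile the heading command grows without bound as the tracking error approaches its boundary, so a vehicle that misses one window is sent through a full turn to the next. This raises a question which does not seem to have been asked: *if the windows are narrower than the inner funnel, how many turns does the vehicle make before it locks?*

Such cycle slips are classical in locked oscillators and phase-locked loops [12], [13], and they have been counted for periodically modulated forcing [14]. In the present problem the locking condition holds at all times, and each slip raises the loop gain, which eventually ends the slipping.

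The contributions are the following.

- We prove a crossing lemma which replaces the band argument. It shows that, under a positive speed margin, the net number of turns is bounded for inner funnels of any width (Theorem 1).
- For constant position and heading funnels, we determine the worst-case net number of turns as the margin vanishes, including the leading constant (Theorem 2). This is the main result. A change of the outer feedback makes the number at most logarithmic (Corollary 1).
- For pure-feedback systems with scalar states, we replace monotonicity and sign assumptions by a locally uniform condition on the range of each nonlinearity (Theorem 3).

Section II states the problem. Section III contains the control law and its analysis. Section IV gives two examples, and Section V concludes.

## II. PROBLEM FORMULATION

### A. RV Dynamics

We use the yaw channel model of [1],

$$
\begin{aligned}
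\dot y_0&=-V\sin y_1+\Delta_0,\\
\dot y_1&=-c_1-c_2y_2+\Delta_1,\\
\dot y_2&=y_3+c_1+c_2y_2+\Delta_2-\Delta_1,\\
\dot y_3&=c_3+c_4y_2+c_5u+\Delta_3 .
\end{aligned}\tag{1}
$$

Here $y_0$ is the controlled position, $y_1$ the heading (deflection angle), $y_2$ the sideslip angle, $y_3$ the yaw rate and $u$ the rudder angle. The speed $V>0$ and the coefficients $c_i$ are constant, with $c_2c_5\ne0$. As in [1], the heading is a real number and is not reduced modulo $2\pi$. The input is unconstrained, and (1) is taken to hold for all states.

### B. Funnel Boundary

The funnel boundaries $\rho_i:[0,\infty)\to(0,\infty)$ are continuously differentiable, bounded and bounded away from zero, and they have bounded derivatives. This includes the time-triggered boundaries of [1]. For an error $e_i$ with $|e_i|<\rho_i$ we write

$$
\varpi_i=\frac{e_i}{\rho_i},\qquad \theta_i=\alpha(\varpi_i),\qquad \alpha(s)=\frac{s}{1-s^2}.
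$$

The gain $k_i=1/(1-\varpi_i^2)$ satisfies

$$
k_i=\tfrac12\Big(1+\sqrt{1+4\theta_i^2}\Big),\qquad \alpha'(\varpi_i)=2\theta_i^2+k_i. \tag{2}
$$

Thus $e_i$ stays uniformly inside its funnel if and only if $\theta_i$ is bounded. We denote the supremum norm by $\|\cdot\|$.

### C. Control Objective

The position is to follow a reference $r$ with $|y_0-r|<\rho_0$ and with bounded gains and input. We want to determine the net number of turns spent on this task,

$$
n(t)=\frac{|y_1(t)-y_1(0)|}{2\pi}.
$$

## III. FUNNEL CONTROLLER DESIGN

### A. Funnel-Based Control Law

**Assumption 1.** The reference $r$ is of class $C^4$, and its first four derivatives are bounded. We fix $L$ with $\|\dot r\|,\|\ddot r\|\le L$.

**Assumption 2.** The disturbances are measurable, with $|\Delta_i|\le D_i$.

The control law is

$$
\begin{aligned}
e_0&=y_0-r, & e_1&=y_1-\dot r+\theta_0,\\
e_2&=y_2-\ddot r-\operatorname{sgn}(c_2)\,\theta_1,\qquad & e_3&=y_3-r^{(3)}+\theta_2,\\
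u&=-\operatorname{sgn}(c_5)\,k_3e_3 .
\end{aligned}\tag{3}
$$

For $c_2<0<c_5$ this is exactly the law of [1]. Remark 1 below explains why signs are included.

Solutions are locally absolutely continuous and satisfy $|\varpi_i|<1$ for all $i$, in particular at $t=0$. Relations involving derivatives are understood almost everywhere.

We will use the shifted heading $\xi$ and its command $v$,

$$
\xi=\frac\pi2-y_1,\qquad v=\frac\pi2+\theta_0-\dot r .
$$

They satisfy $v-\xi=e_1$. From (1) and (3) we obtain

$$
|\theta_0-\xi|\le C_0:=\frac\pi2+\|\rho_1\|+L, \tag{4}
$$

$$
\rho_0\dot\varpi_0=-V\cos\xi+\Delta_0-\dot r-\dot\rho_0\varpi_0, \tag{5}
$$

$$
\big|\dot\xi-|c_2|\theta_1\big|\le Q_0:=|c_1|+|c_2|(\|\rho_2\|+L)+D_1 . \tag{6}
$$

The closed loop is invariant under a simultaneous change of sign of $y,u,r,\Delta,c_1,c_3$. It therefore suffices to bound $\theta_0$ from above.

### B. Stability Analysis

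A continuous function *crosses $[a,b]$ upward on $[t_1,t_2]$* if it equals $a$ at $t_1$, equals $b$ at $t_2$, and stays in $[a,b]$ in between. Such a time interval exists whenever the function passes from a value $\le a$ to a value $\ge b$.

The following lemma says that a state cannot advance far while its command retreats quickly. The intuition comes from the play operator of hysteresis theory [15]: the state moves fast only while the edge of its funnel drags it.

**Lemma 1.** *Let $x,v,\rho$ be absolutely continuous on $[t_1,t_2]$ with $|v-x|<\rho\le R$. Let $\lambda\in(0,1)$ and $K,M>0$. Suppose that $\dot v\le-K$ and $|\dot\rho|\le M$, and that $\dot x\le M$ whenever $|v-x|<\lambda\rho$. Then*

$$
x(t_2)-x(t_1)\le 2R\Big(1-\lambda+\frac MK\Big).
$$

*Proof.* We may assume $x(t_2)\ge x(t_1)$. Then

$$
K(t_2-t_1)\le v(t_1)-v(t_2)\le2R .
$$

The function $B=\min\{\max\{x,v-\lambda\rho\},v+\lambda\rho\}$ is absolutely continuous, and $|B-x|\le(1-\lambda)R$. Where $|v-x|<\lambda\rho$ we have $\dot B=\dot x\le M$. Almost everywhere else, $\dot B=\dot v\pm\lambda\dot\rho\le M$. Hence $B(t_2)-B(t_1)\le2RM/K$, and the claim follows. ∎

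**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that for some $\kappa>0$*

$$
|\Delta_0(t)-\dot r(t)|-\dot\rho_0(t)\le V-\kappa\quad\text{for almost all }t\ge0. \tag{7}
$$

*Then (1), (3) has a solution for every initial state with $|\varpi_i(0)|<1$, $i=0,\dots,3$. Every maximal solution is global, and $\theta_0,\dots,\theta_3$, $y_1,y_2,y_3$ and $u$ are bounded.*

*Proof.* **Step 1: Local existence.** Carathéodory's existence and continuation theorems [16, Sec. I.5] provide maximal solutions on intervals $[0,t_f)$. If $t_f<\infty$, the graph is not contained in a compact subset of the domain of the closed loop. This domain is homeomorphic to $[0,\infty)\times(-1,1)^4$ via $(t,y)\mapsto(t,\varpi)$. So it suffices to bound all $\theta_i$ on $[0,t_f)$.

**Step 2: $\theta_0$ is bounded.** Choose $\delta\in(0,1)$ with $V(1-\cos\delta)\le\kappa/3$. If $|\xi-2\pi j|\le\delta$, then $\theta_0\ge2\pi j-1-C_0$ by (4). For large integers $j$, (5) and (7) then give

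$$
\rho_0\dot\varpi_0\le V(1-\cos\delta)-\kappa+\|\dot\rho_0\|(1-\varpi_0)\le-\kappa/3 .
$$

By (2), it follows that $\dot v\le-K_j$ in this window, where $K_j\to\infty$.

Choose $\lambda\in(0,1)$ with $2\|\rho_1\|(1-\lambda)\le\delta$, and put $M=|c_2|\alpha(\lambda)+Q_0+\|\dot\rho_1\|$. By (6), Lemma 1 applies to any upward crossing of the $j$-th window by $\xi$. It yields

$$
2\delta\le\delta+2\|\rho_1\|M/K_j,
$$

which is false for large $j$. Hence $\xi$ and $\theta_0$ are bounded above. By symmetry $\theta_0$ is bounded, and by (5) so is $\dot\theta_0$.

**Step 3: The inner stages.** Suppose that $\dot e_i=-a_i\theta_i+\beta_i$, where $\beta_i$ is bounded and $a_i$ lies between two positive constants. Then $|\varpi_i|$ decreases whenever it is close enough to $1$. Hence $\theta_i$ is bounded, and so is $\dot\theta_i$.

By (6) and Step 2, this applies to $\dot e_1=\dot v-\dot\xi$ with $a_1=|c_2|$. Consequently $y_2$ is bounded. It then applies to

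$$
\dot e_2=-\theta_2+e_3+c_1+c_2y_2+\Delta_2-\Delta_1-\operatorname{sgn}(c_2)\dot\theta_1,
$$

and finally to

$$
\dot e_3=-|c_5|\rho_3\theta_3+c_3+c_4y_2+\Delta_3-r^{(4)}+\dot\theta_2 .
$$

The remaining claims follow from (3). ∎

The condition in [1] reads

$$
|\dot\rho_0|+V\rho_1+D_0+(1+V)|\dot r|\le\mu V\quad\text{for some }\mu<1 .
$$

It implies (7), which does not involve $\rho_1$.

**Remark 1.** The factor $\operatorname{sgn}(c_2)$ in (3) is needed. Suppose $c_2>0$ and $e_2=y_2-\ddot r+\theta_1$. Step 2 is unaffected, and its bounds on $\theta_0,\dot\theta_0$ depend on the initial state only through $\varpi_0(0)$. But now $\rho_1\dot\varpi_1\ge c_2\theta_1-C$, with $C$ independent of $\varpi_1(0)$. Every solution with $c_2\theta_1(0)>C$ therefore has $t_f<\infty$. Thus [1, Theorem 1] should be read with $c_2<0$.

### C. The Number of Turns

Let $\rho_0$ and $\rho_1$ be constant from now until the end of this subsection. If $|\Delta_0-\dot r|\le V\cos\delta$, then (7) holds with $\kappa=V(1-\cos\delta)$, and all headings with $|\xi-2\pi j|<\delta$ reduce $e_0$. Define

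$$
\Theta(\delta)=\left(\frac{3|c_2|\rho_0\rho_1}{8V}\cdot\frac{\ln(1/\delta)}{\delta^{3}}\right)^{1/2}. \tag{8}
$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\rho_0,\rho_1$ be constant. There is $\Theta_{\rm in}>0$, depending only on $V,c_1,c_2,\rho_0,\rho_1,\|\rho_2\|,D_1,L$, with the following property. For each $\nu\in(0,1)$ there is $\delta_\nu>0$, depending only on these data and $\nu$, such that for $0<\delta\le\delta_\nu$ every maximal solution of (1), (3) satisfies:*

*(a) If $|\Delta_0-\dot r|\le V\cos\delta$ and $|\theta_0(0)|\le\Theta(\delta)$, then*

$$
\sup_{t\ge0}|\theta_0(t)|\le(1+\nu)\,\Theta(\delta).
$$

*(b) If $\Delta_0-\dot r\equiv V\cos\delta$, $\theta_0(0)\ge\Theta_{\rm in}$ and $\sin y_1(0)\le0$, then*

$$
\liminf_{t\to\infty}\theta_0(t)\ge(1-\nu)\,\Theta(\delta).
$$

Fix $\varpi_0(0)$ and let $\delta\to0$. By (4), part (a) gives $\sup_t n(t)\le(1+o(1))\Theta(\delta)/(2\pi)$. In the situation of (b), both $\sup_t n(t)$ and $\liminf_{t\to\infty}n(t)$ are asymptotic to $\Theta(\delta)/(2\pi)$. In terms of the speed margin, this is of order $\kappa^{-3/4}\sqrt{\ln(1/\kappa)}$.

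*Proof.* The solutions are global by Theorem 1. Write $\Theta=\Theta(\delta)$, and set

$$
b=\frac{|c_2|\rho_1}{2},\qquad Q=Q_0+\frac{|c_2|}{2}+L,\qquad g(\xi)=\cos\xi-\cos\delta .
$$

Let $A=V\alpha'(\varpi_0)/\rho_0$. By (2), $A=A(\theta_0)$ increases with $|\theta_0|$, is at least $2V\theta_0^2/\rho_0$, and is asymptotic to this value. The critical level of $A$ will be

$$
A_*=\frac{2V\Theta^2}{\rho_0}=\frac{3b}{2}\,\frac{\ln(1/\delta)}{\delta^3}.
$$

By (5),

$$
\dot v\le-A\,g(\xi)-\ddot r,\qquad\text{with equality in case (b)}. \tag{9}
$$

Let $\gamma=\rho_1-v+\xi\in(0,2\rho_1)$ be the gap between $e_1$ and its upper boundary. Since $|c_2|\theta_1=b/\gamma-b/(2\rho_1-\gamma)$, estimate (6) gives

$$
\dot\xi\le\frac b\gamma+Q\ \text{ always},\qquad \dot\xi\ge\frac b\gamma-Q\ \text{ if }\gamma\le\rho_1. \tag{10}
$$

**Step 1: For small $\delta$, no window $|\xi-2\pi j|\le\delta$ can be crossed upward while $A\ge(1+\nu)A_*$.** Choose $\eta\in(0,1/3)$ so small that $\sigma=(1-\eta)(1+\nu)$ satisfies

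$$
\frac{3\sigma}{4}\int_{-1+2\eta}^{1-\eta}(1-s^2)\,ds>1. \tag{11}
$$

Suppose there is such a crossing, and subtract $2\pi j$ from $\xi$ and $v$. Then $\xi$ crosses $[-(1-\eta)\delta,(1-\eta)\delta]$ upward on some subinterval $[t_1,t_2]$. There $g(\xi)\ge\eta\delta^2/4$, so $A_*g(\xi)\to\infty$ uniformly as $\delta\to0$. For small $\delta$, (9) therefore shows that $\zeta=v(t_1)-v$ satisfies

$$
\dot\zeta\ge\sigma A_*\,g(\xi)>0 .
$$

Moreover,

$$
\gamma=\gamma(t_1)+\zeta+\xi+(1-\eta)\delta .
$$

Hence $0\le\zeta<2\rho_1$, and $\gamma\ge\zeta+\eta\delta$ whenever $\xi\ge\xi_-:=-(1-2\eta)\delta$.

Put $G(\xi)=\int_{\xi_-}^{\max\{\xi,\xi_-\}}g(s)\,ds$. By (10),

$$
\sigma A_*\frac{d}{dt}G(\xi)\le\Big(\frac{b}{\zeta+\eta\delta}+Q\Big)\dot\zeta .
$$

This also holds where $\xi\le\xi_-$, because the left side vanishes almost everywhere there. Integration gives

$$
\sigma A_*\int_{-(1-2\eta)\delta}^{(1-\eta)\delta}g(s)\,ds\le b\ln\Big(1+\frac{2\rho_1}{\eta\delta}\Big)+2Q\rho_1 .
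$$

Divide by $b\ln(1/\delta)$ and let $\delta\to0$. The right side tends to $1$. Since $g(\delta s)/\delta^2\to(1-s^2)/2$ uniformly on $[-1,1]$, the left side tends to the left side of (11). This is a contradiction for small $\delta$.

**Step 2: Proof of (a).** Choose an integer $j$ with $|2\pi j-(1+2\nu/3)\Theta|\le\pi$. For small $\delta$, (4) shows that $\xi(0)$ lies below the $j$-th window, and that $\theta_0\ge(1+\nu/2)\Theta$ inside it. There $A\ge(1+\nu)A_*$, so by Step 1 the window is never crossed. Thus $\theta_0\le2\pi j+\delta+C_0\le(1+\nu)\Theta$ for small $\delta$. Symmetry gives the lower bound.

For the rest of the proof we assume the hypotheses of (b) and $\delta\le1/2$. None of the conditions imposed on $\Theta_{\rm in}$ will involve $\nu$ or $\delta$.

**Step 3: The vehicle does not unwind.** Take $\Theta_{\rm in}\ge4C_0+2\pi$. By (4), $\xi\ge\xi(0)-\pi$ implies $\theta_0\ge\Theta_{\rm in}/2$. If in addition $\cos\xi\le1/2$, then $g(\xi)\le-1/4$, and (9) gives

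$$
\dot v\ge K:=\tfrac14A(\Theta_{\rm in}/2)-Q. \tag{12}
$$

We claim that

$$
\xi(\tau)\ge\xi(0),\ \ \cos\xi(\tau)\le0\quad\Longrightarrow\quad \xi(t)>\xi(\tau)-\frac\pi6\ \text{ for all }t\ge\tau. \tag{13}
$$

Otherwise $-\xi$ crosses $[-\xi(\tau),-\xi(\tau)+\pi/6]$ upward, and (12) holds during the crossing. Lemma 1, applied to $(-\xi,-v)$ with $M=|c_2|\alpha(\lambda)+Q$, gives $\pi/6\le2\rho_1(1-\lambda+M/K)$. This is false if we first take $\lambda$ close to $1$ and then $\Theta_{\rm in}$ large.

Since $\cos\xi(0)=\sin y_1(0)\le0$, (13) applies with $\tau=0$. In particular, $\theta_0\ge\Theta_{\rm in}/2$ at all times.

**Step 4: The gap becomes small.** Put $\gamma_*=b/(2Q)\le\rho_1/2$. As long as $\gamma>\gamma_*/2$ and $|\xi-\xi(0)|<\pi/6$, (10) and (12) give

$$
\dot\xi\le5Q,\qquad \dot\gamma\le5Q-K .
$$

For large $\Theta_{\rm in}$ this phase lasts at most $2\rho_1/(K-5Q)$, and $\xi$ increases by less than $\pi/6$ during it. By (13), $\xi$ cannot decrease by $\pi/6$ either. Hence there is $\tau_0\ge0$ with

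$$
\gamma(\tau_0)\le\gamma_*/2,\qquad |\xi(\tau_0)-\xi(0)|<\pi/6,\qquad \cos\xi(\tau_0)\le1/2 .
$$

**Step 5: One slip.** Suppose that

$$
\gamma(\tau)\le\frac{\gamma_*}{2},\qquad \xi(\tau)-2\pi j\in\Big[-\frac{5\pi}{3},-\frac{\pi}{3}\Big],\qquad 2\pi j\le\Big(1-\frac\nu2\Big)\Theta .
$$

We show that $\xi$ later reaches $2\pi j+\pi$, again with $\gamma\le\gamma_*/2$.

Subtract $2\pi j$ from $\xi$ and $v$, and follow the solution as long as $\gamma\le\gamma_*$ and $\xi\le\pi$. By (10),

$$
Q\le\frac{b}{2\gamma}\le\dot\xi\le\frac{3b}{2\gamma}.
$$

So this phase has finite duration, and $\xi$ can serve as the independent variable. Writing $\gamma'=d\gamma/d\xi$, we get from (9)

$$
\gamma'=1+\frac{Ag+\ddot r}{\dot\xi}\le2+\frac{Ag}{\dot\xi}. \tag{14}
$$

During this phase $\theta_0\ge\Theta_{\rm in}/2$ and $|\theta_0-2\pi j|\le C_0+2\pi$. Let $\underline A$ and $\overline A$ be the minimum and maximum of $A$ on this range, and put $\ell=\underline A^{-1/3}$. Taking $\Theta_{\rm in}$ large and then $\delta$ small, we have

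$$
\overline A\le2\underline A,\qquad \overline A\le\Big(1-\frac\nu2\Big)A_*,\qquad \delta+\ell\le\frac\pi6,\qquad 9b\ell\le\frac{\gamma_*}{2},\qquad \delta\le\gamma_* .
$$

Below, $C$ denotes constants depending only on $b$ and $Q$. We distinguish three regions.

*Away from the window.* For $\delta+\ell\le|\xi|\le5\pi/3$ we have

$$
-g\ge\cos\delta-\cos(\delta+\ell)\ge1-\cos\ell\ge\ell^2/3 .
$$

Then (14) yields

$$
\gamma'\le2-\frac{2\gamma}{9b\ell}. \tag{15}
$$

Hence $\gamma\le\gamma_*/2$ until $\xi=-\delta-\ell$. This stretch has length at least $\pi/6$, so at its end

$$
\gamma\le9b\ell+\gamma_*e^{-\pi/(27b\ell)}\le C\ell .
$$

*Next to the window.* For $\delta\le|\xi|\le\delta+\ell$ we have $g\le0$, so $\gamma'\le2$. In particular $\gamma\le C\ell$ at $\xi=-\delta$.

*Inside the window.* For $|\xi|\le\delta$, (10) and (14) give

$$
\gamma'\le2+\frac{\overline A\,g\,\gamma}{b-Q\gamma}.
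$$

Let $W=b\ln(\gamma+\delta)-Q\gamma$. Since $\gamma+\delta\le b/Q$, the derivative $\partial W/\partial\gamma$ is nonnegative. It is at most $b/\delta$ and at most $(b-Q\gamma)/\gamma$. Therefore

$$
W'\le\frac{2b}{\delta}+\overline A\,g .
$$

From $0\le g\le(\delta^2-\xi^2)/2$ we get $\int_{-\delta}^{\delta}g\le2\delta^3/3$. Together with $Q\gamma\le b/2$, this gives

$$
\gamma+\delta\le e^{5}(C\ell+\delta)\exp\Big(\frac{2\overline A\delta^3}{3b}\Big).
$$

After the window, $\gamma$ grows by at most $2\ell$ until $\xi=\delta+\ell$. From there on, by (15), it cannot increase while it exceeds $9b\ell$. Altogether, for $\xi\ge-\delta-\ell$,

$$
\gamma\le E:=C(\ell+\delta)\exp\Big(\frac{2\overline A\delta^3}{3b}\Big).
$$

There are two cases.

- If $\delta\le\ell$, then $\overline A\delta^3\le2$ and $E\le2C\ell\,e^{4/(3b)}$. This is at most $\gamma_*/2$ for large $\Theta_{\rm in}$.
- If $\ell<\delta$, then $\overline A\le(1-\nu/2)A_*$ gives $E\le2C\delta^{\nu/2}$. This is at most $\gamma_*/2$ for small $\delta$.

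So $\gamma$ never reaches $\gamma_*$, and the phase ends at $\xi=\pi$ with $\gamma\le\gamma_*/2$.

**Step 6: Proof of (b).** The endpoint of a slip with index $j$ satisfies the first two hypotheses of Step 5 with index $j+1$. Starting from $\tau_0$, we repeat Step 5 as long as $2\pi j\le(1-\nu/2)\Theta$. We then apply (13) at the end of the last slip, or at $\tau=0$ if there was none. In both cases $\xi\ge(1-\nu/2)\Theta-2\pi$ from then on. By (4), this proves (b) for small $\delta$. ∎

Step 1 shows that the slipping stops once the *slope* of the outer feedback is large enough, whereas the number of turns is determined by its *value*. This suggests using the logarithmic transformation of prescribed performance control [4] in the outer stage.

**Corollary 1.** *In (3), replace $\theta_0$ by $\operatorname{artanh}\varpi_0$. Then Theorem 1 remains valid. If $\rho_0,\rho_1$ are constant, $|\Delta_0-\dot r|\le V\cos\delta$ and $\varpi_0(0)$ is fixed, then*

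$$
\sup_{t\ge0}n(t)\le\Big(\frac{3}{4\pi}+o(1)\Big)\ln\frac1\delta\qquad(\delta\to0).
$$

*Proof.* The proof of Theorem 1 uses only that the outer transformation is an odd $C^1$ bijection of $(-1,1)$ onto $\mathbb R$ whose derivative tends to $+\infty$ at $\pm1$. Relations (4), (9) and (10) hold with $A=V\cosh^2(\theta_0)/\rho_0$. Hence Step 1 of the last proof applies unchanged. With $\nu=1/2$, it gives $|\theta_0|\le\frac12\ln A_*+O(1)=(\frac32+o(1))\ln(1/\delta)$. Now use (4). ∎

### D. Pure-Feedback Systems Without Monotonicity

Lemma 1 does not use the direction in which the inner stage acts, so it can be applied at every stage of a cascade. Consider

$$
\dot y_i=f_i\big(d(t),y_0,\dots,y_i,y_{i+1}\big),\qquad i=0,\dots,m,\qquad y_{m+1}=u, \tag{16}
$$

with scalar $y_i$, continuous $f_i$, and a bounded measurable disturbance $d$ with values in $\mathbb R^p$.

**Assumption 3.** For every $i$ and every nonempty compact set $Z\subset\mathbb R^p\times\mathbb R^{i+1}$,

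$$
\sup_{w\in\mathbb R}\,\min_{z\in Z}f_i(z,w)=+\infty,\qquad \inf_{w\in\mathbb R}\,\max_{z\in Z}f_i(z,w)=-\infty .
$$

This holds if $f_i$ is $C^1$ and $\partial f_i/\partial y_{i+1}$ is bounded away from zero, as in [4]. It also allows the favourable values of $w$ to lie in arbitrarily short and sparse intervals.

With the probing function $N(s)=s\sin s$, which is used for the actual input in [9], define

$$
v_0=r,\qquad e_i=y_i-v_i,\qquad v_{i+1}=N(\theta_i),\qquad u=v_{m+1}. \tag{17}
$$

**Theorem 3.** *Let Assumption 3 hold, and let $r\in C^1$ be bounded with bounded derivative. Let $\rho_0,\dots,\rho_m$ be any funnel boundaries as in Section II-B. Then (16), (17) has a solution for every initial state with $|\varpi_i(0)|<1$, $i=0,\dots,m$. Every maximal solution is global, and all $\theta_i$, all $y_i$ and $u$ are bounded.*

*Proof.* **Step 1: Induction.** As in Theorem 1, maximal solutions exist, and it suffices to bound the $\theta_i$ on $[0,t_f)$. Suppose that $v_0,\dots,v_i$ and $\dot v_i$ are bounded, which is true for $i=0$. Then $z=(d,y_0,\dots,y_i)$ stays in a compact set $Z$, and

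$$
\rho_i\dot\varpi_i=f_i(z,y_{i+1})-\dot v_i-\dot\rho_i\varpi_i. \tag{18}
$$

We show below that $\theta_i$ is bounded. Then $v_{i+1}$ and $y_{i+1}$ are bounded, and by (18) so is $\dot v_{i+1}$. This completes the induction.

**Step 2: A favourable window.** By Assumption 3 and continuity, there are $w\in\mathbb R$ and $\delta>0$ such that $\rho_i\dot\varpi_i\le-1$ whenever $|y_{i+1}-w|\le\delta$.

Suppose that $\theta_i$ is unbounded above. Then for all large $j$ it crosses $J_j=[2\pi j-\pi/4,\,2\pi j+\pi/4]$ upward. On $J_j$ we have $N'\ge1$. The values of $N$ at the left and right endpoints of $J_j$ tend to $-\infty$ and $+\infty$, respectively.

Since $y_{i+1}-v_{i+1}$ is bounded, for large $j$ each such crossing contains an interval $[t_1,t_2]$ on which $y_{i+1}$ crosses $[w-\delta,w+\delta]$ upward. On this interval, by (2),

$$
\dot v_{i+1}=N'(\theta_i)\,\alpha'(\varpi_i)\,\dot\varpi_i\le-K_j,\qquad K_j=\frac{2(2\pi j-1)^2}{\|\rho_i\|}.
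$$

**Step 3: The window cannot be crossed.** If $i=m$, then $y_{i+1}=v_{i+1}$ decreases on $[t_1,t_2]$, a contradiction.

If $i<m$, choose $\lambda\in(0,1)$ with $2\|\rho_{i+1}\|(1-\lambda)\le\delta$. Whenever $|\varpi_{i+1}|<\lambda$, we have $|y_{i+2}|\le\alpha(\lambda)+\|\rho_{i+2}\|$, with the convention $\rho_{m+1}=0$. At such times in $[t_1,t_2]$, all arguments of $f_{i+1}$ lie in a compact set independent of $j$. Hence $\dot y_{i+1}\le M$ at those times, for some $M>\|\dot\rho_{i+1}\|$ independent of $j$. Lemma 1 gives

$$
2\delta\le\delta+2\|\rho_{i+1}\|M/K_j,
$$

which is false for large $j$.

Thus $\theta_i$ is bounded above. For the lower bound, choose a window in which $\rho_i\dot\varpi_i\ge1$, and repeat the argument for $-\theta_i$, using that $N$ is even. ∎

Theorem 3 concerns scalar stages without internal dynamics. It does not include the multivariable or sign-switching settings of [7]–[9].

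## IV. EXAMPLES

Both examples are direct applications of the theorems. No numerical simulation is involved.

**Constant crosswind.** Let $r\equiv0$ and $\Delta_0\equiv V\cos\delta$, and let $\rho_0,\rho_1$ be constant. Fix an integer $q$ with $2\pi q\ge\Theta_{\rm in}$, and start from

$$
y_0(0)=\rho_0\,\alpha^{-1}(2\pi q),\qquad y_1(0)=-2\pi q,\qquad y_2(0)=y_3(0)=0 .
$$

This state does not depend on $\delta$. The vehicle points straight ahead, and $e_1(0)=e_2(0)=e_3(0)=0$.

If the heading followed its command exactly, the loop would reduce to the scalar equation $\dot\theta_0=-A(\theta_0)\,g(\theta_0+\pi/2)$. This equation has equilibria in every period, so the vehicle would make less than one turn for every $\delta$.

In the actual cascade, Theorem 2 shows that the vehicle makes

$$
\big(1+o(1)\big)\,\frac1{2\pi}\sqrt{\frac{3|c_2|\rho_0\rho_1}{8V}}\;\delta^{-3/2}\sqrt{\ln(1/\delta)}
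$$

net turns as $\delta\to0$. The tracking error then remains at distance $(1+o(1))\rho_0/(2\Theta(\delta))$ from the boundary. This happens for every fixed $\rho_1>0$, however small. The leading term is independent of $\rho_2,\rho_3$ and of the disturbances $\Delta_1,\Delta_2,\Delta_3$.

**An oscillating cascade.** With bounded measurable $d_0,d_1$, the system

$$
\dot y_0=y_1\sin y_1+y_0^2+d_0,\qquad \dot y_1=u\cos u+y_0y_1+d_1
$$

satisfies Assumption 3. If $\rho_1>\pi$, every band $|y_1-v_1|<\rho_1$ contains points where $y_1\sin y_1$ is positive and points where it is negative. No command is therefore favourable for all admissible inner errors. By Theorem 3, the law (17) nevertheless keeps both errors in their funnels, with bounded input, whenever they start there.

## V. CONCLUSION

In the RV model (1) with unconstrained input, the inner funnel does not reduce the admissible speed of the reference. Its cost appears as full turns of the vehicle. For constant position and heading funnels and a vanishing speed margin, the worst-case net number of turns is asymptotic to $\Theta(\delta)/(2\pi)$, and a logarithmic outer transformation reduces it to $O(\ln(1/\delta))$. The crossing lemma also gives a model-free funnel controller for pure-feedback systems under Assumption 3.

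The count is asymptotic, and we have not estimated the threshold $\delta_\nu$. Rapid turns also require large sideslip and rudder angles, so the count describes the control law on the model (1) and is not a flight prediction. Rudder saturation and the count for time-varying funnels remain open.
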